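# Deterministic Identification of Colliding Pilots without CSI

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deterministic identification codewords have been proposed as pilots for block fading channels without channel side information (CSI). We ask what happens when a fixed, known number $K$ of pilots from one equal-power codebook collide over independent Rayleigh paths. Each receiver must decide whether its own pilot is among them. Errors are averaged over the fading and maximized over the identities. For every constant-modulus constellation with $q$ points, we prove that the capacity without CSI equals the largest rate of a code in which every $K+1$ codewords are linearly independent. This holds at every SNR and for every fixed number of receive antennas, while the capacity with CSI is $\log q$. For QPSK, the capacity therefore falls from $2$ to $\Theta(K^{-1}\log K)$. For the best such constellations, the fraction retained tends to $1/2$ when first $q$ and then $K$ grows. With continuous inputs, one antenna still supports $2^{\Theta(n\log n)}$ identities without CSI. With at least $K$ antennas, the capacity on this scale is $1$ with CSI and $\Theta(1/K)$ without it.

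**Index Terms**—deterministic identification, fading channels, pilot collisions

## I. Introduction

In the identification problem of Ahlswede and Dueck [2], a receiver only has to decide whether one particular message was sent. Decoding regions may then overlap, so even deterministic encoders can address more receivers than transmission codes can.

Li, Wang, Zhang, Wang, Tong, Yan and Ma [1] studied deterministic identification over a block fading channel whose gain is unknown, which they call *blind* identification. They achieved $2^{(2-o(1))n}$ identities with QPSK and $2^{(1/2-o(1))n\log n}$ with continuous symbols. These rates matched those then known with CSI. They also proposed using the codewords as pilots.

Pilots collide. Suppose that $K$ uncoordinated transmitters share a codebook, and each sends the pilot of a different identity. *Is CSI still unnecessary?* A common training sequence does not settle this question, since it reveals only the sum of the $K$ gains. To our knowledge, the question has not been studied.

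We show that the answer is no. The table gives the capacities for independent Rayleigh gains, fixed and known $K$, worst-case identities and vanishing error rates. Finite constellations have constant modulus.

| Inputs | Antennas | Scale | With CSI | Without CSI |
|---|---|---|---|---|
| any $q$-point constellation | any | $n$ | $\log q$ | best rate of $(K+1)$-wise linearly independent codes |
| QPSK | any | $n$ | $2$ | $\Theta(K^{-1}\log K)$ |
| generic phases, $q\to\infty$ | any | $n$ | $\log q$ | $(\frac12+\Theta(\frac1K))\log q$ |
| continuous | at least $K$ | $n\log n$ | $1$ | $\Theta(1/K)$ |

For continuous inputs and a single antenna, we show that the blind capacity on the $n\log n$ scale lies between $1/(8K^2)$ and $2/K$.

The loss has a simple cause. If a pilot lies in the span of $K$ others, a change of the unknown gains can imitate its presence. Our main result is that, for finite constellations, this is the only obstruction at first order. This remains true at SNRs where the receiver cannot decode any of the colliding pilots.

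Section II reviews related work. Section III defines the model and proves the results. Section IV evaluates the bounds, and Section V concludes.

## II. Background

### A. Deterministic Identification

The deterministic identification capacity of a discrete memoryless channel is the logarithm of the number of its distinct rows [2], [3]. Over Gaussian and fading channels, the logarithm of the code size grows as $n\log n$ [4], [5]. Colomer, Deppe, Boche and Winter determined the Gaussian constant, and we use their result in the following form.

**Fact** [6]. Over the real AWGN channel with any fixed positive noise variance and power constraint, there are deterministic identification codes of length $m$ with vanishing error rates and $\log M=(\frac12-o(1))m\log m$.

The closest multiuser work is by Rosenberger, Ibrahim, Deppe and Ferrara [7]. They bound the identification capacity region of multiple-access channels, and their bounds coincide under an injectivity condition. Each sender there has its own codebook. Our finite-constellation result *with* CSI is of the same kind and serves as a benchmark.

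### B. Colliding Pilots

Shared codebooks are standard in unsourced random access and activity detection [8], [9], where the receiver must recover the whole active set. Without noise, independence of every $K+1$ columns is a familiar condition for recovering a generic $K$-sparse vector; compare the $K+1$ measurement bound in [10]. Noiseless identifiability of finite-alphabet mixtures is studied in [11].

Our decoders borrow three ideas. Generic gains satisfy no small algebraic relation, as in real interference alignment [12]. A signature can be tested against a signal subspace, as in MUSIC [13]. Rank-one codewords have low-rank superpositions, as in tensor-based modulation [14].

### C. Codes with Independent Codewords

Rates of order $K^{-1}\log K$ are known for binary codes with distinct $K$-fold sums [15] and for $K$-wise independent $0/1$ vectors [16]. Exponents of the form $\frac12+\Theta(\frac1K)$ occur for sparse $K$-wise independent vectors [17]. Theorem 2 adapts these counting methods to complex constellations. Theorem 1 is what turns such counts into identification capacities.

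## III. Identification of Colliding Pilots without CSI

### A. Notations and Definitions

Logarithms have base 2, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We fix the number of pilots $K\ge1$, the number of receive antennas $r\ge1$ and the power $P>0$. Throughout,
$$\ell=\lceil K/2\rceil,\qquad\text{so that }2\ell\le K+1 .$$

A codebook consists of $c_1,\dots,c_M\in\mathbb C^n$ with $\|c_i\|^2=nP$. When distinct identities $i_1,\dots,i_K$ are active, a receiver observes
$$Y=UH+N,\qquad U=(c_{i_1},\dots,c_{i_K}). \tag{1}$$
All entries of $H\in\mathbb C^{K\times r}$ and $N\in\mathbb C^{n\times r}$ are independent $\mathcal{CN}(0,1)$. For $r=1$ we write $h$ for $H$. The case $K=r=1$ is the channel of [1] with Rayleigh fading.

Receiver $j$ accepts or rejects, and may randomize its decision. An $(n,M,\lambda_1,\lambda_2)$ code satisfies the following for every $j$ and every choice of active identities:

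- if $j$ is active, it rejects with probability at most $\lambda_1$ (type-I error);
- otherwise, it accepts with probability at most $\lambda_2$ (type-II error).

These probabilities are averaged over $H$ and $N$. Without CSI the decision depends on $Y$. With CSI it depends on $(Y,H)$, but the receiver is not told which identity uses which path.

Let $M^*(n,\lambda_1,\lambda_2)$ be the largest code size without CSI. A *constellation* is a set $\mathcal X$ of $q\ge2$ points on the circle $|x|^2=P$. For codewords in $\mathcal X^n$, define
$$C_K(\mathcal X)=\inf_{\lambda_1,\lambda_2>0}\ \liminf_{n\to\infty}\frac{\log M^*(n,\lambda_1,\lambda_2)}{n}.$$
For continuous inputs, $\dot C_K$ is defined in the same way with denominator $n\log n$. The capacities with CSI are $C_K^{\rm CSI}(\mathcal X)$ and $\dot C_K^{\rm CSI}$.

A set of sequences is *$(K+1)$-wise independent* if each subset with at most $K+1$ elements is linearly independent over $\mathbb C$. Let $A_K(n)$ be the largest size of such a subset of $\mathcal X^n$. It does not change when $\mathcal X$ is rescaled.

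### B. Asymptotic Analysis for Finite Constellations

We first show that a linear relation causes an error floor, whatever the blocklength and SNR.

**Lemma 1.** *Suppose that a code without CSI has distinct identities $j,i_1,\dots,i_K$ with*
$$c_j=\sum_{k=1}^K a_kc_{i_k}+w,\qquad \frac1K\le\max_k|a_k|\le1 .$$
*Then $\lambda_1+\lambda_2\ge\frac12K^{-2r}-\sqrt r\,\|w\|$.*

*Proof.* Order the identities so that $x=|a_1|$ is the largest modulus. Let $G$ be the $K\times K$ identity matrix with its first column replaced by $a=(a_1,\dots,a_K)^T$. Receiver $j$ should reject $UH+N$. If $j$ replaces $i_1$, it should accept the output
$$UGH+wH_1+N,$$
where $H_1$ is the first row of $H$.

Shifting $N$ by a fixed matrix changes its law, in total variation, by at most the norm of that matrix. Dropping $wH_1$ therefore changes the output law by at most $E\|wH_1\|\le\sqrt r\|w\|$. We thus obtain a randomized test between the laws of $H$ and $GH$ whose errors sum to at most $\lambda_1+\lambda_2+\sqrt r\|w\|$.

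The columns of $GH$ are independent $\mathcal{CN}(0,\Sigma)$, where $\Sigma=I-e_1e_1^H+aa^H$ and $e_1$ is the first basis vector. The Bhattacharyya coefficient of $\mathcal{CN}(0,I)$ and $\mathcal{CN}(0,\Sigma)$ is
$$\beta=\frac{(\det\Sigma)^{1/2}}{\det\frac{I+\Sigma}{2}}=\frac{4x}{2+\|a\|^2+x^2}\ge\frac{4x}{2Kx+Kx+x}\ge\frac1K. \tag{2}$$
For $r$ columns it is $\beta^r$. By Le Cam's inequality, the errors of any test sum to at least $\beta^{2r}/2$. ∎

Exact independence may rest on a few coordinates, which noise can hide. Call a subset of $\mathcal X^n$ *$\delta$-robust* if it has the following property. For any $K+1$ distinct members, the $n\times(K+1)$ matrix they form has $K+1$ linearly independent rows, each occurring at least $\delta n$ times. Robustness costs arbitrarily little rate.

**Lemma 2.** *For every $\epsilon>0$ there is $\delta>0$ such that, for all large $n$, every $(K+1)$-wise independent set $\mathcal C\subseteq\mathcal X^n$ has a $\delta$-robust subset of size at least $2^{-\epsilon n}|\mathcal C|$.*

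*Proof.* Consider the finitely many proper subspaces $V\subset\mathbb C^{K+1}$ spanned by subsets of $\mathcal X^{K+1}$, including $\{0\}$. For each, fix $a_V\ne0$ with $a_V^Tx=0$ on $V$. Let $\Omega$ be the finite set of nonzero values $a_V^Tx$, over all $V$ and all $x\in\mathcal X^{K+1}$.

Take the subring of $\mathbb C$ generated by $\mathcal X$, the entries of all $a_V$, and the inverses of the elements of $\Omega$. The quotient of a finitely generated commutative ring by a maximal ideal is a finite field. So this ring has a homomorphism $\varphi$ onto a finite field $F$. The elements of $\Omega$ are units, so $\varphi$ does not vanish on $\Omega$. We apply $\varphi$ to vectors entrywise.

Fix $0<\eta<1/2$. At most $W=2^{nH_2(\eta)}|F|^{\eta n}$ vectors in $F^n$ have weight at most $\eta n$, where $H_2$ is the binary entropy function. Let $m$ be the least integer with $|F|^m>W$. A union bound over a random matrix gives $\Lambda\in F^{m\times n}$ whose kernel has no nonzero vector of weight at most $\eta n$.

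Classify the codewords $c\in\mathcal C$ by $\Lambda\varphi(c)$ and by their first $\lfloor\eta n\rfloor+1$ symbols. There are at most $|F|Wq^{\eta n+1}$ classes. This is at most $2^{\epsilon n}$ if $\eta$ is small and $n$ is large. Keep the largest class, and put $\delta=\eta/q^{K+1}$.

Let $B$ be the matrix formed by $K+1$ distinct members of this class. Let $V$ be the span of the rows occurring at least $\delta n$ times, and suppose that $V$ is proper. The vector $w=Ba_V$ is nonzero by independence. It vanishes at every frequent row, so its weight is at most $q^{K+1}\delta n=\eta n$.

Hence one of the first $\lfloor\eta n\rfloor+1$ entries of $w$ is zero. The corresponding row of $B$ is a nonzero constant vector, so the entries of $a_V$ sum to zero. All columns $c$ of $B$ have the same $\Lambda\varphi(c)$, and therefore $\Lambda\varphi(w)=0$. But the nonzero entries of $w$ lie in $\Omega$, so $\varphi(w)$ has the same support as $w$. This contradicts the choice of $\Lambda$. ∎

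We now construct a blind decoder. It uses only the joint empirical distribution of the receiver's own pilot and the received symbols.

**Lemma 3.** *For all $\delta,\lambda>0$ and all large $n$, every $\delta$-robust codebook admits decoders without CSI, using one antenna, with both error rates at most $\lambda$.*

*Proof.* Let $\Gamma$ be the finite set of vectors $\sum_{t=0}^K m_tx_t$, where $x_t\in\mathcal X^K$ and each $m_t$ is, up to sign, the determinant of a $K\times K$ matrix over $\mathcal X$. Call $h\in\mathbb C^K$ *generic* if $w^Th\ne0$ for every nonzero $w\in\Gamma$. This excludes finitely many hyperplanes. So there is a compact set $\mathcal H$ of generic vectors with probability at least $1-\lambda/2$.

For a distribution $\pi$ of $(X_0,X)\in\mathcal X\times\mathcal X^K$, let $\Phi(\pi,h)$ be the law of
$$(X_0,\;X^Th+Z),$$
where $Z\sim\mathcal{CN}(0,1)$ is independent of $(X_0,X)$. Define two compact sets of distributions:

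- $\mathcal P_0$ contains those $\pi$ for which, for some $k\in\{1,\dots,K\}$, $X_0=X_k$ almost surely;
- $\mathcal P_1$ contains those $\pi$ that give mass at least $\delta$ to each of some $K+1$ linearly independent vectors.

The joint type of $(c_j,c_{i_1},\dots,c_{i_K})$ lies in $\mathcal P_0$ if $j$ is active, and in $\mathcal P_1$ otherwise. We claim that
$$\Phi(\mathcal P_0\times\mathcal H)\cap\Phi(\mathcal P_1\times\mathcal H)=\emptyset. \tag{3}$$

Suppose that $\Phi(\pi,h)=\Phi(\pi',h')$, where $h,h'\in\mathcal H$, $\pi\in\mathcal P_1$, and $X'_0=X'_k$ under $\pi'$. The Gaussian characteristic function has no zeros, so $(X_0,X^Th)$ and $(X_0',X'^Th')$ have the same law. Choose linearly independent vectors $(z_t,x_t)$, $0\le t\le K$, in the support of $\pi$. For each $t$ there is then $x_t'\in\mathcal X^K$ with
$$x'_{t,k}=z_t,\qquad x_t'^Th'=x_t^Th .$$
Let $m_0,\dots,m_K$ be the cofactors of the first column of the matrix with rows $(z_t,x_t^T)$. They satisfy
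$$\sum_t m_tx_t=0,\qquad \sum_t m_tz_t\ne0 .$$
The vector $w=\sum_t m_tx_t'\in\Gamma$ therefore has $w^Th'=0$ and $w_k\ne0$. This contradicts the genericity of $h'$ and proves (3).

Choose continuous functions $f_1,f_2,\ldots:\mathcal X\times\mathbb C\to[-1,1]$ that separate probability measures, and define the metric
$$d(\mu,\nu)=\sum_{s\ge1}2^{-s}\Big|\int f_s\,d\mu-\int f_s\,d\nu\Big|.$$
The map $\Phi$ is continuous for $d$. The two sets in (3) are thus compact, and their distance is at least $2\Delta$ for some $\Delta>0$ that does not depend on $n$.

Receiver $j$ forms the empirical distribution $\hat\mu_j$ of the pairs $(c_{j,t},Y_t)$, $1\le t\le n$. It accepts if
$$d\big(\hat\mu_j,\Phi(\mathcal P_0\times\mathcal H)\big)<\Delta .$$
Given $h$, these pairs are independent, and $\hat\mu_j$ has mean $\Phi(\pi,h)$, where $\pi$ is the joint type. Each $\int f_s\,d\hat\mu_j$ has variance at most $1/n$, so $E\,d(\hat\mu_j,\Phi(\pi,h))\le n^{-1/2}$. For $h\in\mathcal H$, an error requires this distance to be at least $\Delta$. By Markov's inequality, both error rates are at most $\lambda/2+1/(\Delta\sqrt n)$. ∎

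**Theorem 1.** *Let $\mathcal X$ be a constant-modulus constellation with $q$ points. If $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<\frac12K^{-2r}$, then*
$$\log M^*(n,\lambda_1,\lambda_2)=\log A_K(n)+o(n). \tag{4}$$
*For every $P>0$ and $r\ge1$, the capacities are*
$$C_K(\mathcal X)=\liminf_{n\to\infty}\frac{\log A_K(n)}n,\qquad C_K^{\rm CSI}(\mathcal X)=\log q .$$

*Proof.* Lemmas 2 and 3 give the lower bound in (4).

For the upper bound, let $M\ge K+1$ and suppose that the codewords of at most $K+1$ identities are dependent. Add identities with zero coefficients until there are $K+1$, and divide the relation by a coefficient of largest modulus. This gives $c_j=\sum_ka_kc_{i_k}$ with all $|a_k|\le1$. The codewords have equal norms, so $\sum_k|a_k|\ge1$. Lemma 1 now contradicts the assumption on $\lambda_1+\lambda_2$. Hence $M^*\le\max\{K,A_K(n)\}$.

With CSI, take a code of Hamming distance at least $\delta n$. By the Gilbert–Varshamov bound, its rate can approach $\log q$ as $\delta\to0$. We make two changes in the proof of Lemma 3. Let $\mathcal P_1$ consist of those $\pi$ with $\pi(X_0\ne X_k)\ge\delta$ for all $k$. Call $h$ generic if $x\mapsto x^Th$ is injective on $\mathcal X^K$.

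For generic $h$, the map $\pi\mapsto\Phi(\pi,h)$ is injective. By compactness, $\Phi(\mathcal P_0,h)$ and $\Phi(\mathcal P_1,h)$ are at distance at least $2\Delta>0$, uniformly over $h\in\mathcal H$. The receiver accepts if $d(\hat\mu_j,\Phi(\mathcal P_0,h))<\Delta$, and the error analysis is unchanged. Finally, if $\lambda_1+\lambda_2<1$ and $M>K$, the codewords must be distinct, so $M\le q^n$. ∎

**Remark 1.** Training symbols that depend on the identity are part of the codeword. The converse therefore covers every deterministic training scheme with symbols in $\mathcal X$.

We next evaluate the capacity. It depends strongly on the arithmetic of the constellation.

**Theorem 2.** *(a) For QPSK,*
$$\frac{\log(K+1)}{K}\le C_K(\mathcal X)\le\frac1\ell\log\frac{\pi e(3\ell+1)}{6}. \tag{5}$$
*(b) For every constant-modulus constellation with $q$ points,*
$$C_K(\mathcal X)\le\frac12\Big(1+\frac1\ell\Big)\log q. \tag{6}$$
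*(c) If the points of $\mathcal X/\sqrt P$ are algebraically independent over $\mathbb Q$, as they are for almost every choice of phases, then*
$$C_K(\mathcal X)\ge\frac12\Big(1+\frac1K\Big)\log\frac{q}{4(K+1)^4}. \tag{7}$$

*Proof.* By Theorem 1, it suffices to estimate $A_K(n)$. We begin with the upper bounds, for a $(K+1)$-wise independent code of size $M$.

For (5), draw $\ell$ codewords independently and uniformly. Since $2\ell\le K+1$, their sum determines them up to order. Its entropy is therefore at least $\ell\log M-\log\ell!$. Each of its $2n$ real coordinates is an affine image of a binomial variable of variance at most $\ell/4$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Summing over the coordinates gives the upper bound in (5).

For (6), regard each codeword as an edge of a bipartite graph, joining its first half to its second half. There are $v\le2q^{\lceil n/2\rceil}$ vertices. The alternating sum of the codewords along a cycle is zero, so there is no cycle of length at most $2\ell$. By the Moore bound [18], such a graph has at most $v^{1+1/\ell}+v$ edges. This proves (6).

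For the lower bounds, let $\xi_1,\xi_2,\dots$ be independent and uniform on $\mathcal X$, and set
$$p_m=\sup_{a_1,\dots,a_m\in\mathbb C\setminus\{0\}}\Pr\Big(\sum_{k=1}^m a_k\xi_k=0\Big).$$
If $m$ sequences are minimally dependent, the rows of their matrix span a hyperplane whose normal has no zero entry. The number of hyperplanes spanned by points of $\mathcal X^m$ does not depend on $n$. So $m$ random sequences are minimally dependent with probability $O(p_m^n)$.

Draw $M$ random sequences and delete one from every minimally dependent subset of size at most $K+1$. The expected number deleted is $O(\sum_{m=2}^{K+1}M^mp_m^n)$. Hence
$$C_K(\mathcal X)\ge\min_{2\le m\le K+1}\frac{\log(1/p_m)}{m-1}. \tag{8}$$

For QPSK, we bound $p_m$ by the standard Fourier argument for Littlewood–Offord problems [19]. After rotation and scaling, $\xi_k$ is a uniform fourth root of unity, and
$$\psi(u)=E\,e^{\sqrt{-1}\,\mathrm{Re}(u\xi_k)}=\tfrac12(\cos\mathrm{Re}\,u+\cos\mathrm{Im}\,u).$$
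Write $\langle\cdot\rangle$ for the limit of averages over growing discs centered at $0$. It is invariant under $u\mapsto au$ for $a\neq0$. With $s=\lfloor m/2\rfloor$, Hölder's inequality gives
$$\Pr\Big(\sum_ka_k\xi_k=0\Big)=\Big\langle\prod_k\psi(a_ku)\Big\rangle\le\langle|\psi|^m\rangle\le\langle\psi^{2s}\rangle .$$
The last quantity is the probability that a planar simple random walk is at its starting point after $2s$ steps. It equals $\binom{2s}{s}^216^{-s}\le1/(\pi s)\le1/m$. Since $\log m/(m-1)$ decreases in $m$, (8) gives the lower bound in (5).

For (7), rescale so that $P=1$. Fix nonzero $a_1,\dots,a_m$ and let $F=\mathbb Q(a_1,\dots,a_m)$. This field has transcendence degree at most $m$, so at least $q-m$ points of $\mathcal X$ are algebraically independent over $F$. The space of $F$-linear relations among the points of $\mathcal X$ thus has dimension at most $m$.

Every solution $(x_1,\dots,x_m)\in\mathcal X^m$ of $\sum_ka_kx_k=0$ gives such a relation, in which the coefficient of $x$ is $\sum_{k:x_k=x}a_k$. Each of these relations involves at most $m$ points, and at most $m$ of them span the rest. They are therefore all supported on one set $\mathcal X_0$ of at most $m^2$ points.

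A point outside $\mathcal X_0$ has coefficient zero, so it cannot occur exactly once in a solution. A solution therefore uses at most $m/2$ distinct points outside $\mathcal X_0$. It follows that there are at most $q^{m/2}(2m^2)^m$ solutions, and $p_m\le(4m^4/q)^{m/2}$. Substitution in (8) proves (7) when $q\ge4(K+1)^4$. For smaller $q$, (7) is trivial. ∎

**Remark 2.** By (6), for $K\ge3$ the absence of CSI costs at least a quarter of the capacity, whatever the constellation. For QPSK, the fraction retained tends to zero as $K$ grows. For generic phases and $q\to\infty$, its limit points lie between $\frac12+\frac1{2K}$ and $\frac12+\frac1{2\ell}$. So the best fraction tends to exactly $\frac12$ when first $q$ and then $K$ grows.

### C. Asymptotic Analysis for Continuous Inputs

The decoder of Lemma 3 requires a finite constellation. For continuous inputs we use a rank test instead. Projecting out an active pilot lowers the rank of the noiseless signal, while projecting out an inactive one does not.

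**Theorem 3.** *For every $r\ge1$,*
$$\frac1{8K^2}\le\dot C_K\le\frac1\ell. \tag{9}$$
*If $r\ge K$, then*
$$\frac1{2K}\le\dot C_K\le\frac1\ell,\qquad\dot C_K^{\rm CSI}=1. \tag{10}$$

*Proof.* **Converse without CSI.** Let $\lambda_1+\lambda_2<\frac14K^{-2r}$, $M\ge K+1$ and $\rho=K^{-2r}/(4\sqrt r)$. Suppose that the codeword sums of two different $\ell$-element sets of identities are within distance $\rho$. Cancel common terms and solve for one codeword. This gives a relation as in Lemma 1, with $\|w\|\le\rho$ and with between $1$ and $2\ell-1\le K$ nonzero coefficients, all equal to $\pm1$. Lemma 1 rules this out.

The $\binom M\ell$ sums are thus $\rho$-separated points in a ball of radius $\ell\sqrt{nP}$ in $\mathbb R^{2n}$. Comparing volumes,
$$(M/\ell)^\ell\le\binom M\ell\le\big(1+2\ell\sqrt{nP}/\rho\big)^{2n},$$
so $\dot C_K\le1/\ell$.

**Expurgation.** Both blind constructions draw codewords independently. Suppose that an ordered $(K+1)$-tuple is bad with probability at most $p=2^{-\gamma n\log n+O(n)}$. Draw $M=\lfloor(2p)^{-1/K}\rfloor$ codewords. The expected number of bad tuples is at most $M^{K+1}p\le M/2$. Deleting one member of each shows that there are codes of rate $\gamma/K$ with no bad tuple. Fix $0<\epsilon<1/4$.

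**At least $K$ antennas.** Draw codewords uniformly from the sphere of radius $\sqrt{nP}$. Call a tuple bad if its first member is within distance $n^{1/4+\epsilon}$ of the span of the others. The squared distance divided by $nP$ has the $\mathrm{Beta}(n-K,K)$ law, whose distribution function at $u$ is at most $n^Ku^{n-K}$. So we may take $\gamma=\frac12-2\epsilon$.

Use $K$ antennas, and define
$$\Pi_j=I_n-\frac{c_jc_j^H}{nP},\qquad E_j=Y^H\Pi_jY-(n-1)I_K .$$
Receiver $j$ accepts if the smallest eigenvalue of $E_j$ is at most $n^{1/2+\epsilon}$. Write $E_j=H^HU^H\Pi_jUH+R$, where
$$R=H^HU^H\Pi_jN+N^H\Pi_jUH+\big(N^H\Pi_jN-(n-1)I_K\big).$$
The three terms have expected squared norms at most $K^3nP$, $K^3nP$ and $K^2n$. So $\|R\|<n^{1/2+\epsilon}$ with probability tending to one, uniformly over the identities.

If $j$ is active, $\Pi_jU$ has a zero column. Then $E_j-R$ is singular, and the receiver accepts whenever $\|R\|<n^{1/2+\epsilon}$. If $j$ is inactive, then for all $x\in\mathbb C^K$,
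$$\|\Pi_jUx\|=\min_{\alpha\in\mathbb C}\|Ux-\alpha c_j\|\ge n^{1/4+\epsilon}\max_k|x_k| .$$
The smallest eigenvalue of $E_j-R$ is then at least $\sigma_{\min}(H)^2n^{1/2+2\epsilon}/K$. Since $H$ is almost surely invertible, this exceeds $2n^{1/2+\epsilon}$ with probability tending to one. Both error rates vanish, and $\epsilon\to0$ gives $\dot C_K\ge1/(2K)$.

**One antenna.** We build the low-rank structure into the codewords. Put $L=2K$ and $b=\lfloor n/L^2\rfloor$. Codeword $c_i$ consists of $b$ blocks of $L^2$ symbols, and any remaining symbols equal $\sqrt P$. Block $t$ is the $L\times L$ matrix
$$L\sqrt P\;u_{i,t}v_{i,t}^T,$$
where all $u_{i,t},v_{i,t}$ are independent uniform unit vectors in $\mathbb C^L$. Thus $\|c_i\|^2=nP$. The received block is $Y_t=S_t+N_t$, where
$$S_t=L\sqrt P\sum_{k=1}^Kh_k\,u_{i_k,t}v_{i_k,t}^T .$$

For a unit vector $u$, let $f(S,u)$ be the sum of the squared moduli of all $K\times K$ minors of $(I-uu^H)S$. Write $\mathrm{Gr}$ for the Gram determinant. The Cauchy–Binet formula gives
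$$f(S_t,u_{j,t})=(L^2P)^K\,g_t\prod_{k=1}^K|h_k|^2, \tag{11}$$
where
$$g_t=\mathrm{Gr}(u_{j,t},u_{i_1,t},\dots,u_{i_K,t})\;\mathrm{Gr}(v_{i_1,t},\dots,v_{i_K,t}).$$
If $j$ is active, every $g_t$ is zero.

Call a tuple of distinct identities $(j,i_1,\dots,i_K)$ bad if fewer than $\epsilon b$ blocks have $g_t\ge\eta$, where $\eta=n^{-1/2+2\epsilon}$. By Gram–Schmidt, $g_t$ is a product of independent $\mathrm{Beta}(L-s,s)$ variables with $1\le s\le K$. Since $L-s\ge K$, the moment $\kappa=E\,g_t^{-\theta}$ is finite for $\theta=(1-\epsilon)K$. Hence $\Pr(g_t<\eta)\le\kappa\eta^\theta$. The blocks are independent, so for large $n$ a tuple is bad with probability at most $2^b(\kappa\eta^\theta)^{(1-\epsilon)b}$. We may therefore expurgate with
$$\gamma=\frac{(1-\epsilon)^2(\frac12-2\epsilon)}{4K}.$$

It remains to estimate the sum of (11) from noisy blocks. Consider polynomials of degree at most $2K$ in the real and imaginary parts of the entries of $S$. On this space, the map $p\mapsto E\,p(\cdot+N_t)$ is the identity plus an operator that lowers the degree, so it is invertible. There is thus a polynomial $\hat f(\cdot,u)$, with coefficients bounded uniformly over unit vectors $u$, such that
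$$E\,\hat f(S+N_t,u)=f(S,u)\quad\text{for all }S .$$
Receiver $j$ accepts if
$$T_j=\sum_{t=1}^b\hat f(Y_t,u_{j,t})\le n^{1/2+\epsilon}.$$

Outside an event of arbitrarily small probability, all $|h_k|$ lie in a fixed compact subinterval of $(0,\infty)$. Given such an $h$, the variance of $T_j$ is $O(n)$, uniformly over the identities. By (11), its mean is zero if $j$ is active, and at least a positive constant times $n^{1/2+2\epsilon}$ otherwise. Chebyshev's inequality shows that both conditional error rates vanish. Letting $\epsilon\to0$ gives $\dot C_K\ge1/(8K^2)$.

**With CSI and $r\ge K$.** Use $K$ antennas and compute $YH^{-1}=U+NH^{-1}$. Given $H$, each column is an active codeword in white Gaussian noise of known variance. Choose $\sigma^2$ so that all $K$ variances are below it with probability at least $1-\lambda/2$. The receiver adds independent noise to raise each variance to $\sigma^2$.

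Use a code from the Fact in Section II on the first $2(n-1)$ real coordinates, with power $P/2$ and noise variance $\sigma^2/2$. The last complex symbol brings the energy to $nP$. Receiver $j$ accepts if its single-user test accepts any column. Both error rates are at most $\lambda/2+o(1)$, and the rate is $1$.

Conversely, replacing an active codeword $c_i$ by $c_j$ changes the law of $(Y,H)$ by at most $\sqrt r\|c_i-c_j\|$ in total variation. If $M>K$, the codewords are therefore at distance at least $(1-\lambda_1-\lambda_2)/\sqrt r$ from one another. Comparing volumes gives $\dot C_K^{\rm CSI}\le1$. ∎

**Remark 3.** For $K=r=1$, the statistic $E_j$ is the centered $mse$ metric of [1], and the lower bound in (10) is the rate $\frac12$ obtained there.

## IV. Numerical Results

The table evaluates (5) and (6) for QPSK, in bits per symbol and rounded outward. The values hold for every SNR and every fixed number of antennas.

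| $K$ | 3 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|
| With CSI | 2 | 2 | 2 | 2 | 2 |
| Without CSI, at most | 1.50 | 1.28 | 0.91 | 0.55 | 0.28 |
| Without CSI, at least | 0.66 | 0.51 | 0.34 | 0.21 | 0.11 |

The converse also applies to short pilots. Take $n=32$, $K=3$ and $r=1$, and a codebook containing at least $2^{50}$ of the $2^{64}$ QPSK sequences. The graph in the proof of (6) has at most $2^{33}$ vertices, so it contains a four-cycle. This gives a relation $c_j=c_{i_1}-c_{i_2}+c_{i_3}$, for which $\beta=2/3$ in (2). Every blind decoder then has $\lambda_1+\lambda_2\ge2/9$, however large the SNR.

## V. Conclusion

When pilots from a shared codebook collide over Rayleigh paths, the absence of CSI can reduce the deterministic identification capacity. For constant-modulus finite constellations, the blind capacity is exactly the best rate of $(K+1)$-wise independent codes. We determined its order in $K$ for QPSK, and showed that large generic constellations retain about half of the capacity with CSI. For continuous inputs, superexponential code sizes survive even with one antenna, and the blind capacity has order $1/K$ with at least $K$ antennas.

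Several questions remain open. The bounds in (5) differ by an asymptotic factor of two, and we do not know whether QPSK suffers any loss for $K=2$. For continuous inputs and one antenna, (9) does not determine the order in $K$. Our achievability results are asymptotic, and Lemma 3 gives no explicit blocklength.
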